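\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\indicator}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\renewcommand{\hat}{\widehat}
\newcommand{\bstar}{\beta_{*}}
\newcommand{\sstar}{s_{*}}
\newcommand{\Sstar}{\mathcal{S}_{*}}
\newcommand{\train}{\hat{\mathrm{train}}}
\newcommand{\dfHat}{\hat{\mathrm{df}}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of a prediction bound for the lasso\\ with a selected tuning parameter}
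\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In high-dimensional regression, the tuning parameter of the lasso is usually chosen from the data. Homrighausen and McDonald bound the prediction loss when this choice minimizes a plug-in risk estimate over an interval. Their proof combines a basic inequality for the risk estimate with an $\ell_1$ error bound along the lasso path. We show that neither is needed. The classical optimality-condition argument, applied once at the selected value, proves their theorem in a few lines. It covers every selection rule on the interval, removes the additive penalty term, and divides the remaining term by at least twenty. It also reaches the lower endpoint in the statement of the theorem, which is half of the endpoint used in the original proof.
\end{abstract}

\section{Introduction}

Consider a response vector $Y\in\R^n$ and a fixed design matrix $\X\in\R^{n\times p}$, with $p$ possibly much larger than $n$, which are related by
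\begin{equation}
\label{eq:model}
Y=\X\bstar+\epsilon .
\end{equation}
Here $\bstar$ has $\sstar$ nonzero entries, and the noise has independent centered entries of variance $\sigma^2$. The lasso estimates $\bstar$ by
\begin{equation}
\label{eq:lasso}
\hat\beta(\lambda)\in\argmin_{\beta\in\R^p}\ \frac1n\norm{Y-\X\beta}_2^2+\lambda\norm{\beta}_1 .
\end{equation}
When there are several minimizers, any one of them may be taken.

Guarantees for the lasso are mostly stated for a $\lambda$ fixed in advance, whereas in applications $\lambda$ is picked after seeing the data. Homrighausen and McDonald \citep{HM} propose to pick it from $\Lambda=[\lambda_{\min},\lambda_{\max}]$ by minimizing a plug-in version of Stein's risk estimate:
\begin{equation}
\label{eq:select}
\hat\lambda\in\argmin_{\lambda\in\Lambda}\ \frac1n\norm{Y-\X\hat\beta(\lambda)}_2^2-\hat\sigma^2+\rho(\lambda),
\qquad \rho(\lambda)=C_n\hat\sigma^2\,\dfHat(\lambda).
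\end{equation}
In this expression $C_n\ge0$ is a constant, $\hat\sigma^2\geq0$ is a variance estimate, and $\dfHat(\lambda)$ is the rank of the columns of $\X$ selected by $\hat\beta(\lambda)$. Their main result \citep[Theorem 1]{HM} assumes sub-Gaussian noise and a compatibility condition with constant $\phi$. It asserts that, with probability at least $1-2e^{-\delta}$,
\begin{equation}
\label{eq:HM}
\frac1n\norm{\X\bstar-\X\hat\beta(\hat\lambda)}_2^2
\le\frac{2\sstar}{\phi^2}\left(9\lambda_{\max}^2+M^2\right)+\rho(2M),
\end{equation}
where $\lambda_{\min}$ is set equal to
\begin{equation}
\label{eq:M}
M:=2\sigma\sqrt{\frac{2C_X(\log p+\delta)}{n}}
\end{equation}
and $nC_X$ is the largest squared column norm of $\X$.

This note gives a simpler proof of that theorem. Specifically, we (1) derive a stronger bound than \eqref{eq:HM} from one identity, using nothing about $\hat\lambda$ except that it lies in $\Lambda$; (2) resolve a mismatch between the statement in \citep{HM}, which has $\lambda_{\min}=M$, and its proof, which needs $\lambda_{\min}=2M$; and (3) show that the criterion \eqref{eq:select}, though unnecessary for \eqref{eq:HM}, can be used to eliminate $\lambda_{\max}$. The identity in (1) and the way it is estimated are classical for fixed $\lambda$, and we claim no novelty for them. The simplification is that they are all the theorem requires.

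Section~\ref{sec:existing} reviews the earlier arguments. Section~\ref{sec:theory} gives the conditions and results, and Section~\ref{sec:discussion} compares the proofs. The complete proof of the theorem is in Appendix~\ref{app:main}. Appendix~\ref{app:supp} verifies two complements, on which that proof does not depend.

\textbf{Notation:} The $j$th column of $\X$ is $x_j$, and $\Sstar$ is the support of $\bstar$. The restriction of a vector $\beta$ to an index set $\mathcal S$ is $\beta_{\mathcal S}$. We abbreviate the training error as $\train_\lambda=n^{-1}\norm{Y-\X\hat\beta(\lambda)}_2^2$ and put
\[
w=\frac2n\X^\top\epsilon .
\]
Throughout, $\sigma>0$ and $\X\neq0$, so that $M>0$.

\section{Existing arguments}
\label{sec:existing}

\subsection{Fixed tuning parameters}

Prediction bounds of order $\sstar\lambda^2/\phi^2$, valid when $\lambda$ dominates $\norm{w}_\infty$, are standard \citep{BRT,GB}. The textbook version \citep[Theorem 6.1]{BG} requires $\lambda\ge2\norm{w}_\infty$. It compares the objective \eqref{eq:lasso} at $\hat\beta(\lambda)$ and at $\bstar$, and bounds the prediction and $\ell_1$ errors together. Starting from the Karush--Kuhn--Tucker (KKT) conditions instead gives better constants \citep{YZ,KLT,SZ}. Our calculation is the well-specified case of the one by Sun and Zhang \citep{SZ}, whose result is restated in \citep[Theorem 2]{DHL}. Lederer and Vogt \citep{LV} measure $\lambda$ against a quantile of $\norm{w}_\infty$, and we do the same.

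\subsection{Data-dependent tuning parameters}

Zhang and Huang \citep{ZH} point out that conclusions which hold along the lasso path on a single event permit a data-driven $\lambda$. The analysis of the scaled lasso in \citep{SZ} rests on this principle, as does our proof. Results which let the selected value fall below $\norm{w}_\infty$, such as \citep{CJ,MM}, address a different problem with other assumptions.

The only earlier proof of \eqref{eq:HM} that we know is the original one, which has four steps. A union bound controls $\norm{w}_\infty$ \citep[Lemma 2]{HM}. A basic inequality compares the criterion at $\hat\lambda$ with its value at an auxiliary tuning parameter \citep[Lemma 3]{HM}. An extension of the textbook argument \citep[Lemma 4]{HM} gives
\[
\norm{\hat\beta(\lambda)-\bstar}_1\le\frac{\sstar(3\lambda+M)^2}{4(\lambda-M)\phi^2},\qquad\lambda>M .
\]
Lastly, the supremum of this bound over $\Lambda$ is inserted into the basic inequality. The supremum is infinite when $\lambda_{\min}=M$, and the last step takes $\lambda_{\min}=2M$.

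\section{Theoretical analysis}
\label{sec:theory}

We work under the conditions of \citep{HM}.

\begin{enumerate}[align=left,label=\textbf{Condition~\arabic*.},ref=\arabic*]
\item\label{c:model} The linear model \eqref{eq:model} holds.
\item\label{c:noise} The $\epsilon_i$ are i.i.d., and $\E e^{t\epsilon_i}\le e^{\sigma^2t^2/2}$ for every $t\in\R$.
\item\label{c:design} $C_X:=\max_j\norm{x_j}_2^2/n=O(1)$.
\item\label{c:comp} For a cone constant $L\geq0$, there is $\phi=\phi(L)>0$ such that
\[
\norm{\beta_{\Sstar^c}}_1\le L\norm{\beta_{\Sstar}}_1
\quad\Longrightarrow\quad
\norm{\beta_{\Sstar}}_1^2\le\frac{\sstar}{\phi^2n}\norm{\X\beta}_2^2 .
\]
\end{enumerate}

The bounds below are nonasymptotic, so Condition~\ref{c:design} serves only to define $C_X$. The theorem in \citep{HM} leaves $L$ unspecified. To specify it, fix $\delta>0$ and define the nonrandom quantile
\[
m=\min\left\{u\ge0:\ \Prob(\norm{w}_\infty\le u)\ge1-2e^{-\delta}\right\}.
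\]
Lemma~\ref{lem:noise} shows that $m<M$. Hence, for every $\lambda_{\min}\ge M$, the number
\[
L_0=\frac{\lambda_{\min}+m}{\lambda_{\min}-m}
\]
is finite, and $L_0\le3$ when $\lambda_{\min}\ge2M$.

\begin{theorem}
\label{thm:main}
Let $\delta>0$ and $M\le\lambda_{\min}\le\lambda_{\max}$. Suppose Conditions~\ref{c:model}--\ref{c:comp} hold, with $L\ge L_0$. Then, on an event of probability at least $1-2e^{-\delta}$, every $\hat\lambda\in\Lambda$ satisfies
\begin{equation}
\label{eq:main}
\frac1n\norm{\X\bstar-\X\hat\beta(\hat\lambda)}_2^2
\le\frac{\sstar(\hat\lambda+M)^2}{4\phi^2}
\le\frac{\sstar}{10\phi^2}\left(9\lambda_{\max}^2+M^2\right).
\end{equation}
In particular, \eqref{eq:HM} holds on this event for the choice \eqref{eq:select}, whatever $C_n$ and $\hat\sigma^2$ are.
\end{theorem}

Theorem~\ref{thm:main} contains both versions of the original result. For $\lambda_{\min}=2M$ it applies with $\phi=\phi(3)$, which is the constant that the proof in \citep{HM} requires. For $\lambda_{\min}=M$, as stated there, it applies with a finite cone constant determined by $\X$, $\delta$ and the noise distribution. One may ask whether a universal constant such as $L=3$ would also suffice at $\lambda_{\min}=M$. The next example shows that none does.

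\begin{example}
\label{ex:endpoint}
Fix any $L\ge1$, and put $a=1/(2L)$ and $b=\sqrt{1-a^2}$. With $e_1,\dots,e_n$ the standard basis, let $p=n$ and
\[
x_1=\sqrt n\,e_1,\qquad x_j=\sqrt n\,(ae_1+be_j)\quad(j\ge2),\qquad \bstar=ne_1,\qquad\epsilon\sim N(0,I).
\]
Take $\delta=1$, $\Lambda=[M,2M]$ and $C_n\hat\sigma^2=1/n$. Then Conditions~\ref{c:model}--\ref{c:comp} hold with this $L$ and $\phi=1/2$, but the probability of \eqref{eq:HM} tends to zero as $n\to\infty$.
\end{example}

Designs whose inactive columns share an active component appear in \citep[Section 11]{vdG}, and general lower bounds for small tuning parameters are given in \citep{Bellec}.

Both \eqref{eq:HM} and the last bound in \eqref{eq:main} grow with $\lambda_{\max}$. As noted in \citep{HM}, they match the oracle rate only if the two ends of $\Lambda$ have the same order. Using the criterion removes this restriction.

\begin{proposition}
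\label{prop:nomax}
Under the assumptions of Theorem~\ref{thm:main} and on the same event, any $\hat\lambda$ given by \eqref{eq:select} satisfies
\[
\frac1{\sqrt n}\norm{\X\bstar-\X\hat\beta(\hat\lambda)}_2
\le\frac{\sqrt{\sstar}\,(\lambda_{\min}+M)}{2\phi}+\sqrt{\rho(\lambda_{\min})}.
\]
\end{proposition}

For $\lambda_{\min}=2M$, the prediction loss is therefore at most $9\sstar M^2/(2\phi^2)+2\rho(2M)$, however large $\lambda_{\max}$ is.

\section{Discussion}
\label{sec:discussion}

Of the four steps in the original proof, ours keeps the union bound and replaces the other three by the single display \eqref{eq:key} and one use of the compatibility condition. There is no inequality for the criterion, no auxiliary tuning parameter, no $\ell_1$ error bound and no supremum over $\Lambda$. The term $\rho(2M)$ and the denominator $\lambda-M$ came from those steps and disappear from the bound with them.

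We have not shortened the fixed-$\lambda$ argument in any essential way. However, the case $\lambda_{\min}=\lambda_{\max}$, $C_n=0$ of \eqref{eq:HM} is the fixed-$\lambda$ prediction bound up to a constant factor, so every proof of the theorem must establish that much. In the proof below, the selection of $\lambda$ costs no further step.

As in \citep{HM}, the endpoint $\lambda_{\min}$ depends on $\sigma$. The results do not cover minimization of the risk estimate over all $\lambda\geq0$.

\appendix

\section{Proof of Theorem~\ref{thm:main} and a supporting lemma}
\label{app:main}

The lemma is the usual Chernoff and union bound (compare \citep[Lemma 6.2]{BG} and \citep[Lemma 2]{HM}). We keep the inequality strict in order to allow $\lambda_{\min}=M$.

\begin{lemma}
\label{lem:noise}
Under Condition~\ref{c:noise}, $m<M$.
\end{lemma}

\begin{proof}
Put $v=4\sigma^2C_X/n$ and $t=M/v$. By independence, $\E e^{\pm tw_j}\le e^{vt^2/2}$ for every $j$. For every outcome,
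\[
\indicator(\norm{w}_\infty\ge M)<e^{-tM}\sum_{j=1}^p\left(e^{tw_j}+e^{-tw_j}\right).
\]
Taking expectations gives $\Prob(\norm{w}_\infty\ge M)<2pe^{-M^2/(2v)}=2e^{-\delta}$. This probability is the limit of $\Prob(\norm{w}_\infty>u)$ as $u\uparrow M$, so $m\le u$ for some $u<M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The event $\{\norm{w}_\infty\le m\}$ has probability at least $1-2e^{-\delta}$. Fix an outcome in it and any $\hat\lambda\in\Lambda$, and write
\[
\hat\beta=\hat\beta(\hat\lambda),\qquad h=\hat\beta-\bstar,\qquad D=\frac{\norm{\X h}_2}{\sqrt n},\qquad g=\frac2n\X^\top(Y-\X\hat\beta).
\]
The one-sided derivatives of the objective \eqref{eq:lasso} at $\hat\beta$ along each coordinate are nonnegative. This gives the KKT conditions
\begin{equation}
\label{eq:kkt}
|g_j|\le\hat\lambda\qquad\text{and}\qquad g_j\hat\beta_j=\hat\lambda|\hat\beta_j|,\qquad j=1,\dots,p.
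\end{equation}
By \eqref{eq:model}, $w-g=2\X^\top\X h/n$. Therefore
\begin{equation}
\label{eq:key}
2D^2=\sum_{j=1}^ph_j(w_j-g_j)
\le(\hat\lambda+m)\norm{h_{\Sstar}}_1-(\hat\lambda-m)\norm{h_{\Sstar^c}}_1 .
\end{equation}
The inequality holds term by term: on $\Sstar$ we have $|w_j-g_j|\le\hat\lambda+m$, and off $\Sstar$ we have $h_j=\hat\beta_j$, so that $h_jg_j=\hat\lambda|h_j|$ while $h_jw_j\le m|h_j|$.

The left side of \eqref{eq:key} is nonnegative, and $\hat\lambda\ge\lambda_{\min}>m$ by Lemma~\ref{lem:noise}. Hence $\norm{h_{\Sstar^c}}_1\le L_0\norm{h_{\Sstar}}_1$, and Condition~\ref{c:comp} gives $\norm{h_{\Sstar}}_1\le\sqrt{\sstar}\,D/\phi$. Now \eqref{eq:key} yields
\[
2D^2\le(\hat\lambda+M)\sqrt{\sstar}\,D/\phi,
\]
which proves the first inequality in \eqref{eq:main}. The second holds because $\hat\lambda$ and $M$ are at most $\lambda_{\max}$, so that $(\hat\lambda+M)^2/4\le(\lambda_{\max}^2+M^2)/2\le(9\lambda_{\max}^2+M^2)/10$. Since $\rho\ge0$, \eqref{eq:HM} follows.
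\end{proof}

\section{Supplementary proofs}
\label{app:supp}

\subsection{Removing the upper endpoint}

The following argument is the familiar Pythagorean inequality for least squares over a convex set, here an $\ell_1$ ball.

\begin{proof}[Proof of Proposition~\ref{prop:nomax}]
If $\hat\lambda=\lambda_{\min}$, Theorem~\ref{thm:main} gives the claim. Otherwise, let $\beta^0=\hat\beta(\lambda_{\min})$ and $\beta^1=\hat\beta(\hat\lambda)$. Each is at least as good as the other for its own lasso objective. Adding these two inequalities gives $(\hat\lambda-\lambda_{\min})(\norm{\beta^0}_1-\norm{\beta^1}_1)\ge0$. With $g^0=2\X^\top(Y-\X\beta^0)/n$, the conditions \eqref{eq:kkt} at $\lambda_{\min}$ then show that
\[
(\beta^0-\beta^1)^\top g^0\ge\lambda_{\min}\left(\norm{\beta^0}_1-\norm{\beta^1}_1\right)\ge0 .
\]
Expanding the training error about $\beta^0$ and using \eqref{eq:select},
\[
\frac1n\norm{\X(\beta^1-\beta^0)}_2^2
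=\train_{\hat\lambda}-\train_{\lambda_{\min}}-(\beta^0-\beta^1)^\top g^0
\le\rho(\lambda_{\min})-\rho(\hat\lambda)\le\rho(\lambda_{\min}).
\]
The triangle inequality and Theorem~\ref{thm:main}, applied at $\lambda_{\min}$, finish the proof.
\end{proof}

\subsection{The cone constant at the lower endpoint}

\begin{proof}[Verification of Example~\ref{ex:endpoint}]
Here $\sigma=C_X=\sstar=1$. If $\sum_{j\ge2}|\beta_j|\le L|\beta_1|$, then
\[
\frac{\norm{\X\beta}_2}{\sqrt n}\ge\Big|\beta_1+a\sum_{j\ge2}\beta_j\Big|\ge\frac{|\beta_1|}2,
\]
so Condition~\ref{c:comp} holds with $\phi=1/2$. Put
\[
t=\frac{\sqrt n\,M}2=\sqrt{2(\log n+1)},\qquad
\tau=\frac{\sqrt n\,\lambda}2\in[t,2t],\qquad
\theta=\frac{1-a}{b}\in\Big(\frac12,1\Big).
\]
The event $\norm{\epsilon}_\infty\le t$ has probability tending to one, and we work on it. For large $n$ and all $\lambda\in\Lambda$, the lasso solution is given by
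\[
\sqrt n\,\hat\beta_j=\frac{(\epsilon_j-\theta\tau)_+}{b}\quad(j\ge2),\qquad
\sqrt n\,\hat\beta_1=n^{3/2}+\epsilon_1-\tau-\frac ab\sum_{j\ge2}(\epsilon_j-\theta\tau)_+>0 .
\]
Indeed, its residuals are $r_1=\tau$ and $r_j=\min(\epsilon_j,\theta\tau)$. Thus $-\tau\le ar_1+br_j\le\tau$ for $j\geq2$, with equality on the right when $\hat\beta_j>0$. These are the KKT conditions, which suffice by convexity, and the solution is unique because $\X$ is invertible. Since $2\theta>1$, we have $\dfHat(2M)=1$. The right side of \eqref{eq:HM} is therefore $O(\log n/n)$.

Define $G(u)=\sum_{j\ge2}(\epsilon_j^2-u^2-1)\indicator(\epsilon_j>u)$. Then
\[
n\big(\train_\lambda+\rho(\lambda)\big)=1+\sum_{j\ge2}\epsilon_j^2+\tau^2-G(\theta\tau).
\]
This is lower semicontinuous in $\tau$, so its minimum over $[t,2t]$ is attained, and any minimizer $\hat\tau$ has $G(\theta\hat\tau)\ge G(\theta t)$. For $0\le u<z\le t$ we have $z^2-u^2-1\le2t(z-u)-1\le t^2(z-u)^2$. Consequently,
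\begin{equation}
\label{eq:lower}
\norm{\X\bstar-\X\hat\beta(\hat\lambda)}_2^2\ge\sum_{j\ge2}(\epsilon_j-\theta\hat\tau)_+^2\ge\frac{G(\theta\hat\tau)}{t^2}\ge\frac{G(\theta t)}{t^2}.
\end{equation}

It remains to estimate $G(\theta t)$ under the unconditioned Gaussian law. Let $u=\theta t$ and $q=\Prob(\epsilon_1>u)=n^{-\theta^2+o(1)}$. Given $\epsilon_j>u$, the variable $\epsilon_j^2-u^2$ has density proportional to $e^{-y/2}(1+y/u^2)^{-1/2}$ on $y>0$. By dominated convergence, its first two moments tend to $2$ and $8$. The $n-1$ independent summands of $G(u)$ thus have mean $(1+o(1))q$ and variance $O(q)$. Since $nq\to\infty$, Chebyshev's inequality gives $G(u)\ge nq/2$ with probability tending to one. By \eqref{eq:lower}, the left side of \eqref{eq:HM} is then at least $q/(2t^2)=n^{-\theta^2+o(1)}$. As $\theta<1$, this exceeds the right side for all large $n$.
\end{proof}

\end{document}
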